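\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\trace}{trace}

\title{A Note on the Speed of Learning a\\ Quasi-Strict Nash Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Du (2026) shows that in a generic symmetric two-player game, every equilibrium of index $+1$ is exponentially stable under some Lipschitz myopic adjustment dynamic. This note drops genericity and treats all quasi-strict equilibria of symmetric two-player games. Such an equilibrium, if it is not evolutionarily stable, is learnable exactly when it is isolated with index $+1$ and the whole game is not a potential game. In particular, adding a strictly dominated strategy can make an equilibrium learnable. Exponential speed, however, can be lost. Among dynamics that keep nearby trajectories within a constant multiple of their initial distance, the best worst-case rate of convergence is exponential, $t^{-1}$, $t^{-1/2}$ or $t^{-1/3}$, according to an explicit formula. All four rates occur. In the last three cases, uniform exponential convergence is impossible even without the restriction on trajectories.
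\end{abstract}

\section{Introduction}

\citet{Hofbauer2003} called a Nash equilibrium \emph{learnable} if it is asymptotically stable under at least one myopic adjustment dynamic \citep{Swinkels1993}, that is, a dynamic that never moves the population toward lower current payoffs. Consider the game

\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & a & b & c & d \\ \hline
a & (2,2) & (1,1) & (1,1) & (2,0) \\ \hline
b & (1,1) & (2,2) & (1,1) & (1,0) \\ \hline
c & (1,1) & (1,1) & (2,2) & (1,0) \\ \hline
d & (0,2) & (0,1) & (0,1) & (0,0) \\ \hline
\end{tabular}
\end{center}

Without d this is a coordination game. As Hofbauer observed, its equilibrium 1/3 a + 1/3 b + 1/3 c is not learnable, because it minimizes a potential that no myopic dynamic can lower. Strategy d is strictly dominated, so one might expect it to change nothing. We will see that d makes the equilibrium learnable, but only slowly. If trajectories must stay within a constant multiple of their initial distance from the equilibrium, the best worst-case distance at time $t$ is of order $t^{-1/2}$.

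\citet{DR2003} showed that index $+1$ is necessary for learnability in generic games. Hofbauer announced the converse for generic two-player games, and \citet{Du2026} proved it for generic symmetric ones. Du's dynamics are linear near the equilibrium and converge exponentially. His proof works on the support of the equilibrium and lets the other strategies die out, and the revised version of his note asks about non-generic games. Index $+1$ also characterizes the isolated equilibria that can be made unique by adding inferior replies \citep{vSvS2008,GLP2023}. That property, unlike learnability, is unaffected by strategy d.

This note determines how far Du's theorem extends among the quasi-strict equilibria of symmetric two-player games. Its qualitative conclusion extends to every game that is not a potential game (Theorem \ref{thm:which}). Its exponential speed does not. The main result (Theorem \ref{thm:speed}) gives lower bounds on the speed of learning, valid even for dynamics tailored to the game, together with dynamics that attain them. Under the above restriction on trajectories there are exactly four optimal rates: exponential, $t^{-1}$, $t^{-1/2}$ and $t^{-1/3}$.

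The slow dynamics lower the potential by running small cycles. This idea comes from nonholonomic control \citep{MS1993}, where it is also known that Lipschitz feedback can preclude exponential stability \citep{MM1997}. The exponents here come from the interplay between myopic adjustment and the boundary of the simplex.

\section{Model and results}\label{sec:model}

We use the model of \citet{Du2026}. A single population plays the symmetric game with $n$-by-$n$ payoff matrix $A$. Its state $x$ lies in the simplex $\Delta$, whose tangent space is $T=\{\xi\in\mathbb{R}^n:\sum_i\xi_i=0\}$. A state $\hat x$ is a Nash equilibrium if it is a best reply to itself. It is \emph{quasi-strict} if every strategy outside its support $S$ earns strictly less than $\hat x'A\hat x$ against it.

A map $f:\Delta\to T$ is a \emph{myopic adjustment dynamic} if
\begin{enumerate}
\item[(i)] $f$ is Lipschitz, and $f_i(x)\ge0$ whenever $x_i=0$;
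\item[(ii)] $f(x)'Ax\ge0$ on $\Delta$;
\item[(iii)] $f$ vanishes at every Nash equilibrium.
\end{enumerate}
We say that $f$ \emph{learns} $\hat x$ if $\hat x$ is asymptotically stable for $\dot x=f(x)$, and that $\hat x$ is \emph{learnable} if some such $f$ learns it. The dynamic has \emph{bounded overshoot} if there is a constant $C$ with $|x(t)-\hat x|\le C|x(0)-\hat x|$ for all $t\ge0$ and all $x(0)$ near $\hat x$. Every exponentially stable dynamic has this property. We measure speed by the worst-case distance
\[
E_N(t)=\sup_{x(0)\in N}|x(t)-\hat x|,
\]
where $N$ is a neighborhood of $\hat x$ in $\Delta$.

Fix a quasi-strict equilibrium $\hat x$. It determines three nested spaces of directions:
\[
T_0=\{\xi\in T:\xi_j=0\text{ for }j\notin S\},\qquad
T_1=\{\xi\in T:\xi'A\hat x=0\},\qquad T_2=T.
\]
Directions in $T_0$ stay within the support, and directions in $T_1$ are payoff-neutral against $\hat x$. Let $\Pi$ be the orthogonal projection onto $T_0$, and let $B$ be the restriction of $\Pi A$ to $T_0$. The equilibrium is isolated if and only if $\det B\ne0$, and its index is then $\sign\det(-B)$. It is evolutionarily stable if and only if $y'By<0$ for all nonzero $y\in T_0$ \citep{Haigh1975}. In that case the replicator dynamic learns it exponentially fast, so we set that case aside.

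For $\xi,\eta\in T$, let
\[
K(\xi,\eta)=\tfrac12(\xi'A\eta-\eta'A\xi).
\]
The game is a \emph{potential game} if $K$ vanishes on $T\times T$. Define
\[
\kappa=\min\{i+j: K\text{ does not vanish identically on }T_i\times T_j\},
\]
with $\kappa=\infty$ for a potential game. Since $K$ is skew and $T_1$ has codimension at most one in $T$, every other game has $\kappa\in\{0,1,2,3\}$.

\begin{theorem}\label{thm:which}
Let $\hat x$ be a quasi-strict Nash equilibrium that is not evolutionarily stable. Then $\hat x$ is learnable if and only if $\det(-B)>0$ and $A$ is not a potential game.
\end{theorem}

\begin{theorem}\label{thm:speed}
Let $\hat x$ be a learnable, quasi-strict Nash equilibrium that is not evolutionarily stable.
\begin{enumerate}
\item[(a)] There are a myopic adjustment dynamic and constants $c,C>0$ such that, whenever $r=|x(0)-\hat x|$ is small enough, for all $t\ge0$,
\[
|x(t)-\hat x|\le
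\begin{cases}
Cre^{-ct}&\text{if }\kappa=0,\\
Cr(1+r^\kappa t)^{-1/\kappa}&\text{if }\kappa=1,2,3.
\end{cases}
\]
\item[(b)] Suppose $\kappa\ge1$. For every myopic adjustment dynamic that learns $\hat x$ with bounded overshoot, and every neighborhood $N$, there is $c>0$ with $E_N(t)\ge ct^{-1/\kappa}$ for all large $t$.
\item[(c)] Suppose $\kappa\ge1$. For every myopic adjustment dynamic that learns $\hat x$, and every neighborhood $N$, we have $\int_0^\infty E_N(t)\,dt=\infty$.
\end{enumerate}
\end{theorem}

The dynamics in (a) have bounded overshoot, so (a) and (b) match. Part (c) rules out every rate $t^{-1-\delta}$ with $\delta>0$, whatever the overshoot. For $\kappa=2,3$, I do not determine the best exponent when overshoot is unrestricted.

The case $\kappa=0$ is the generic one. To see the other cases, add one or two strategies to the coordination game on a, b, c. Each added strategy $j$ always earns $0$, and the payoffs of a, b, c against it form a positive vector $p^j$. The added strategies are strictly dominated, and at 1/3 a + 1/3 b + 1/3 c the map $B$ is the identity of a plane, so the index is $+1$.

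\begin{center}
\begin{tabular}{|c|c|c|}
\hline
vectors $p^j$ & $\kappa$ & best rate with bounded overshoot\\ \hline
$(2,1,1)$ and $(1,1,1)$ & 1 & $t^{-1}$\\ \hline
$(2,1,1)$ & 2 & $t^{-1/2}$\\ \hline
$(2,2,2)$ and $(1,1,1)$ & 3 & $t^{-1/3}$\\ \hline
$(1,1,1)$ & $\infty$ & not learnable\\ \hline
\end{tabular}
\end{center}

To check the table, note that $T_1$ consists of the directions that preserve the total share of the added strategies, and that $2K(y,\xi)=\sum_{j\notin S}\xi_j\,y'p^j$ for $y\in T_0$. In the third row we also have $2K(\hat x-e_4,e_4-e_5)=1$, where $e_4,e_5$ are the added strategies. The second row is the game in the introduction.

\section{A reformulation}\label{sec:reformulation}

Write $\xi=x-\hat x$, and regard $f$ as a function of $\xi$. From now on $\xi$ is small, and $c,C$ denote positive constants that may change from line to line. Let
\[
\sigma(\xi)=-\xi'A\hat x=\sum_{j\notin S}\bigl(\hat x'A\hat x-(A\hat x)_j\bigr)\xi_j
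\]
be the payoff lost on inferior replies. Choose $\nu\in T$ with $\sigma(\nu)=1$ and $\nu_j>0$ for all $j\notin S$, and choose a complement $W$ of $T_0$ in $T_1$. We use the coordinates
\[
\xi=y+w+\sigma\nu,\qquad y\in T_0,\quad w\in W,\quad \sigma=\sigma(\xi).
\]
(If $\hat x$ has full support, simply $\xi=y$.) The pair $(w,\sigma)$ is a linear function of $(\xi_j)_{j\notin S}$. By quasi-strictness,
\begin{equation}\label{eq:cone}
\sigma\ge0\quad\text{and}\quad|w|\le C\sigma\qquad\text{whenever }\xi_j\ge0\text{ for all }j\notin S.
\end{equation}

At the state $\hat x+\xi$, the payoff gain from a direction $\eta\in T$ is
\[
\omega(\eta)=\eta'A(\hat x+\xi)=-\sigma(\eta)+\eta'A\xi,
\]
and condition (ii) reads $\omega(f)\ge0$. Let $Q(y)=\frac12y'Ay$, and define the approximate potential
\begin{equation}\label{eq:V}
V=-\sigma+\tfrac12\xi'A\xi+K(y,w)+\sigma K(y+w,\nu)=Q(y)-\sigma+O(\sigma|\xi|).
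\end{equation}
Along any path, the derivative of $-\sigma+\frac12\xi'A\xi$ is $\omega(\dot\xi)-K(\dot\xi,\xi)$. Differentiating the other two terms and using that $K$ is skew, we get
\begin{equation}\label{eq:G}
\dot V=\omega(\dot\xi)-G,\qquad
G=K(\dot y,y)+2K(\dot w,y)+K(\dot w,w)+2\dot\sigma K(\nu,y)+2\dot\sigma K(\nu,w).
\end{equation}
The first term of $G$ vanishes if $\kappa\ge1$, the first two if $\kappa\ge2$, and the first four if $\kappa\ge3$.

Equation \eqref{eq:G} gives the intuition for Theorem \ref{thm:speed}. Starting at distance $r$, the population may have to lower $V$ by about $r^2$, and it can do so only through $G$. While $V>0$, both $w$ and $\sigma$ are $O(r^2)$. When $\kappa\ge1$, we will see that $y$, $w$ and $\sigma$ can sustain speeds of only $r$, $r^2$ and $r^3$. A cycle that uses a direction from $T_i$ and a direction from $T_j$ then lowers $V$ by about $r^{2+i+j}$ per unit of time, so the task takes time $r^{-\kappa}$.

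Two further observations will be useful. First, it suffices to construct a Lipschitz $f$ near $\hat x$ that satisfies (i), vanishes at $\hat x$, and has $\omega(f)>0$ elsewhere. There is then no other equilibrium nearby, and a Lipschitz partition of unity joins $f$ to any myopic adjustment dynamic on the rest of $\Delta$.\footnote{If we join it to the dynamic of \citet{Smith1984}, inequality (ii) is strict at every state that is not a Nash equilibrium. Both theorems therefore also hold if such strictness is required.}

Second, suppose $\det B\neq0$, and let $M:T_0\to T_0$ be linear with $z'Mz>0$ for $z\ne0$. Following \citet{Du2026}, put
\begin{equation}\label{eq:gM}
g_M(\xi)=M\Pi A\xi-w-\sigma\nu.
\end{equation}
Its $j$-th component is $-x_j$ for $j\notin S$, so (i) holds near $\hat x$. With $z=\Pi A\xi$ we have $\omega(g_M)=z'Mz+\sigma+O(\sigma|\xi|)$, which is positive for small $\xi\ne0$. The map $g_M$ is linear and block triangular, with diagonal blocks $MB$ and $-I$.

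\section{Proofs of Theorems \ref{thm:which} and \ref{thm:speed}}

Section \ref{sec:necessity} proves the only if direction of Theorem \ref{thm:which}. After that we assume $\det(-B)>0$ and $\kappa<\infty$. Section \ref{sec:lower} proves the lower bounds. Sections \ref{sec:zero} and \ref{sec:slow} construct the dynamics in Theorem \ref{thm:speed}(a), which also proves the if direction of Theorem \ref{thm:which}.

\subsection{Necessity}\label{sec:necessity}

Suppose $f$ learns $\hat x$. If $By=0$ for some $y\ne0$, then $\hat x+\epsilon y$ is an equilibrium, hence a rest point, for all small $\epsilon$. So $\det B\ne0$.

The sign of the determinant follows from the argument of \citet{DR2003}, which we adapt here. Let $N$ be a small closed ball in $\Delta$ around $\hat x$. For $t>0$, the time-$t$ map of $f$ has no fixed point in $N$ other than $\hat x$, so its fixed point index on $N$ does not depend on $t$. For large $t$ it maps $N$ into itself, so this index is $+1$. The fields $(1-\mu)f+\mu g_I$, $0\le\mu\le1$, satisfy (i) and vanish in $N$ only at $\hat x$. For small $t$ their time-$t$ maps therefore have no fixed points on the boundary of $N$ in $\Delta$, and the time-$t$ map of $g_I$ also has index $+1$. That map is linear, acts as $e^{tB}$ on $T_0$, and multiplies each $x_j$, $j\notin S$, by $e^{-t}$. Its index is $\sign\det(I-e^{tB})$, which equals $\sign\det(-B)$ for small $t$.

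If $\kappa\ge1$, then $B$ is symmetric and nonsingular, and it is not negative definite. Hence
\begin{equation}\label{eq:y0}
Q(y_0)>0\quad\text{for some unit vector }y_0\in T_0.
\end{equation}
In a potential game $G=0$, so $V$ never decreases. The trajectory from $ry_0$, $r>0$, starts with $V>0$ and cannot converge to $\hat x$, where $V=0$. Thus $A$ is not a potential game.

\subsection{The lower bounds}\label{sec:lower}

Let $1\le\kappa\le3$, and let $f$ learn $\hat x$. Denote its coordinates by $f_y,f_w,f_\sigma$. The main step is to compare $f$ at $\xi$ with $f$ at the nearby point $y$, where no inferior reply is played. Put
\[
q=f_y(y)'Ay=O(|y|^2).
\]
At the point $y$, condition (i) and \eqref{eq:cone} give $f_\sigma\ge0$ and $|f_w|\le Cf_\sigma$. Condition (ii) gives $0\le-f_\sigma+q+O(f_\sigma|y|)$. Therefore $0\le f_\sigma(y)\le2q$.

Since $f$ is Lipschitz and $|\xi-y|\le C\sigma$, every trajectory near $\hat x$ satisfies
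\begin{equation}\label{eq:face}
q\ge0,\qquad|\dot Q-q|\le C|\xi|\sigma,\qquad|\dot w|+|\dot\sigma|\le C(q+\sigma).
\end{equation}
Here we used $\dot Q=\dot y'Ay$, which holds because $B$ is symmetric. Condition (ii) at $\xi$ now gives
\begin{equation}\label{eq:sigma}
\dot\sigma\le\dot\xi'A\xi=\dot y'Ay+\dot y'A(w+\sigma\nu)+(\dot w+\dot\sigma\nu)'A\xi\le2q+C|\xi|\sigma.
\end{equation}
For both lower bounds we start at $\xi(0)=ry_0$, with $y_0$ from \eqref{eq:y0} and $r$ small. By stability, the trajectory stays where \eqref{eq:face} and \eqref{eq:sigma} hold.

\begin{proof}[Proof of (b)]
Bounded overshoot gives $|\xi(t)|\le Cr$. Let $\tau$ be the first time at which $V$ falls to half of its initial value $r^2Q(y_0)$. On $[0,\tau]$, equations \eqref{eq:cone}, \eqref{eq:V} and \eqref{eq:face} imply
\[
|\xi|\ge cr,\qquad \sigma+|w|+|\dot w|\le Cr^2.
\]
Integrating the middle inequality of \eqref{eq:face} gives $\int_0^\tau q\,dt\le C(r^2+r^3\tau)$. Since $\sigma(0)=0\le\sigma(\tau)$, the total variation of $\sigma$ is at most twice its total increase. So \eqref{eq:sigma} yields
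\[
\int_0^\tau|\dot\sigma|\,dt\le C(r^2+r^3\tau).
\]
The first term of $G$ is zero. Up to constants, the integrals of the other four over $[0,\tau]$ are bounded in absolute value by
\[
r^3\tau,\qquad r^4\tau,\qquad r^3+r^4\tau,\qquad r^4+r^5\tau.
\]
Dropping the terms that vanish for the given $\kappa$, and using $\omega(f)\ge0$ in \eqref{eq:G}, we obtain
\begin{equation}\label{eq:budget}
\tfrac12r^2Q(y_0)\le\int_0^\tau G\,dt\le C(r^3+r^{2+\kappa}\tau).
\end{equation}
Hence $\tau\ge c_1r^{-\kappa}$ for some $c_1>0$ and all small $r$. Given a large $t$, take $r=(c_1/t)^{1/\kappa}$. Then $t\le\tau$, and $E_N(t)\ge cr$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $J=\int_0^\infty|\xi(t)|\,dt$. If $E_N$ were integrable, stability and dominated convergence would give $J\to0$ as $r\to0$. Let $H(t)=\int_0^tq\,dt$, which is nondecreasing. By \eqref{eq:sigma} and Gronwall's inequality, $\sigma(t)\le2e^{CJ}H(t)$. Then \eqref{eq:face} gives
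\[
Q(y(t))\ge Q(ry_0)+\bigl(1-2CJe^{CJ}\bigr)H(t)\ge Q(ry_0)>0
\]
for all $t$, once $J$ is small. This contradicts convergence to $\hat x$.
\end{proof}

The proof of (b) also constrains the generic games near $A$. Perturb the payoffs by at most a small $\delta$. The equilibrium keeps its support and moves by $O(\delta)$, and $\nu$ and $W$ can be moved by $O(\delta)$ as well. The coefficients of $G$ that were zero become $O(\delta)$. The middle inequality of \eqref{eq:face} gains an error $C\delta|\xi|^2$, and \eqref{eq:budget} gains a term $C\delta r^2\tau$. Thus $\tau\ge c/(\delta+r^\kappa)$, where $c$ depends only on $A$, the Lipschitz constant and the overshoot constant.

\subsection{The $\kappa=0$ case}\label{sec:zero}

Here $B$ is not symmetric. The next lemma, applied to $X=-B$, makes the linear dynamic \eqref{eq:gM} exponentially stable. Its two-dimensional case is from \citet{Du2026}. The induction separates time scales as in \citet{FF1958}; see \citet{Ballantine1968} for related factorizations.

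\begin{lemma}
Let $X$ be a nonsymmetric real $d$-by-$d$ matrix with $\det X>0$. There is a matrix $M$, with $z'Mz>0$ for all $z\ne0$, such that every eigenvalue of $MX$ has positive real part.
\end{lemma}

\begin{proof}
For $d=2$, take $M=\left(\begin{smallmatrix}1&-\beta\\ \beta&1\end{smallmatrix}\right)$. Then $\det MX>0$, and $\trace MX=\trace X+\beta(X_{12}-X_{21})$ is positive for a suitable $\beta$.

Let $d\ge3$. If $z'Xz>0$ for some $z$, set $k=1$ and consider the lines spanned by such vectors. Otherwise $X$ has no positive eigenvalue, so $\det X>0$ forces $d$ to be even. In that case set $k=2$ and consider the planes on which the bilinear form of $X$ is not symmetric. On such a plane the form has positive determinant, because its symmetric part is semidefinite and its skew part is nonzero.

Either way we have a nonempty open set of $k$-dimensional subspaces $L$, and $d-k\ge2$. Since $X^{-1}$ is not symmetric, its bilinear form is nonsymmetric on $L^\perp$ for a dense set of $L$. Choose $L$ in both sets, and use an orthonormal basis adapted to $L\oplus L^\perp$. Let $X_1$ be the upper left block of $X$ and $X_2$ its Schur complement. Then $X_2^{-1}$ is the lower right block of $X^{-1}$, so $X_2$ is nonsymmetric, and $\det X_2=\det X/\det X_1>0$.

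Choose $M_1$ for $X_1$ (with $M_1=1$ if $k=1$) and $M_2$ for $X_2$ by induction. Let $M=\operatorname{diag}(M_1,\epsilon M_2)$. As $\epsilon\downarrow0$, $k$ eigenvalues of $MX$ tend to those of $M_1X_1$, and $d-k$ eigenvalues of $\epsilon(MX)^{-1}$ tend to those of $(M_2X_2)^{-1}$. So all $d$ eigenvalues of $MX$ have positive real part for small $\epsilon$.
\end{proof}

\subsection{The cases $\kappa=1,2,3$}\label{sec:slow}

We will rotate the directions in which $Q$ is positive, keep a small stock of inferior replies, and make that stock oscillate in step with the rotation.

\paragraph{The oscillations.}
Split $T_0$ into $Q$-orthogonal subspaces $U$ and $U^-$ on which $Q$ is positive and negative definite. By \eqref{eq:y0} and $\det(-B)>0$, the dimension of $U$ is an even number $2m\ge2$. Write $y=u+v$ accordingly, and choose the Euclidean norm on $T$ so that $Q(y)=\frac12(|u|^2-|v|^2)$. Put $\rho=|u|$ and $\bar u=u/\rho$.

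The definition of $\kappa$ puts us in one of the four cases below, where $\alpha,\beta\in W$. In each case we define a nonzero linear form $\varphi$ on $U$ and linear maps $\Gamma:U\to W$ and $\ell:U\to\mathbb{R}$.

\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
case & $\kappa$ & property & $\varphi$ & $\Gamma u$ & $\ell$\\ \hline
1 & 1 & $K(\beta,\cdot)\ne0$ on $T_0$ & $K(\beta,\cdot)$ & $\epsilon\psi(u)\beta$ & $0$\\ \hline
2 & 2 & $K(\nu,\cdot)\ne0$ on $T_0$ & $K(\nu,\cdot)$ & $0$ & $\epsilon\varphi$\\ \hline
3 & 2 & $K(\nu,\cdot)=0$ on $T_0$, $K(\beta,\alpha)=1$ & any & $\epsilon\varphi(u)\alpha+\epsilon\psi(u)\beta$ & $0$\\ \hline
4 & 3 & $K(\nu,\alpha)=1$ & any & $\epsilon\varphi(u)\alpha$ & $\epsilon\varphi$\\ \hline
\end{tabular}
\end{center}

In cases 1 and 2 we choose $U$ so that $\varphi$ does not vanish on it. This is possible because the admissible subspaces $U$ form an open set. Identify $U$ isometrically with $\mathbb{C}^m$ so that $\varphi$ is a multiple of $\operatorname{Re}(u_1+\dots+u_m)$. Let
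\[
\Omega=\operatorname{diag}(\mathrm{i},2\mathrm{i},\dots,m\mathrm{i}),\qquad\psi=\varphi\,\Omega^{-1},\qquad\gamma=\Gamma(I+\Omega).
\]
The frequencies are distinct positive integers, so for every unit vector $\bar u$,
\begin{equation}\label{eq:means}
\int_0^{2\pi}\varphi(e^{t\Omega}\bar u)\,dt=0,\qquad\int_0^{2\pi}\varphi(e^{t\Omega}\bar u)^2\,dt=c_0,
\end{equation}
where $c_0>0$ does not depend on $\bar u$. Fix $\epsilon>0$ so small that $|\ell(\bar u)|\le1/4$ and $|(\gamma\bar u)_j|\le\nu_j/4$ for all unit $\bar u$ and all $j\notin S$.

\paragraph{The dynamic.}
Let $\theta\in(0,1/32]$ be a constant, to be fixed below. The neighborhood of $\hat x$ is chosen after $\theta$. Define
\[
D=\tfrac14\max\{\sigma-3\theta\rho^2,0\},\qquad h=\rho(\theta\rho^2-\sigma)+\sigma\ell(u),\qquad f^0=\Omega u-v-w-D\nu.
\]
On the region $R=\{\rho>0,\ \sigma\le5\theta\rho^2,\ |v|\le2\rho\}$, define
\[
f^1=\sigma\gamma\bar u+h\nu+\lambda u,
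\]
where the number $\lambda$ is determined by
\begin{equation}\label{eq:slack}
\omega(\Omega u-v-w+f^1)=|v|^2+\rho^6.
\end{equation}
Since $(\Omega u-v)'Ay=|v|^2$, this equation says
\begin{equation}\label{eq:lambda}
\lambda\,u'A\xi=h+\rho^6-(\Omega u-v)'A(w+\sigma\nu)-(\sigma\gamma\bar u-w+h\nu)'A\xi.
\end{equation}
On $R$ we have $u'A\xi=\rho^2+O(\rho^3)$. So $\lambda$ is well defined, and
\begin{equation}\label{eq:lambdasize}
\lambda=h/\rho^2+O(\sigma/\rho+\rho^2)=O(\rho),
\end{equation}
with constants that do not depend on $\theta$. Finally, let $\chi_0(a)=\min\{1,\max\{0,1-a\}\}$, and set
\[
f=f^0+\chi f^1,\qquad\chi=\chi_0\Bigl(\frac{\sigma}{\theta\rho^2}-4\Bigr)\,\chi_0\Bigl(\frac{|v|}{\rho}-1\Bigr),
\]
where $\chi$ and $\chi f^1$ are zero outside $R$.

\paragraph{The dynamic is myopic.}
Clearly $f^0$ is Lipschitz and $f(0)=0$. On $R$, both $u'A\xi$ and the right side of \eqref{eq:lambda} have gradient $O(\rho)$, so $\lambda$ has gradient $O(1/\rho)$. Hence $f^1$ is $O(\rho^2)$ and has bounded derivative. The gradient of $\chi$ is $O(\rho^{-2})$. Thus $\chi f^1$ is continuous and has a bounded local Lipschitz constant off the subspace $\rho=0$, so it is Lipschitz.

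If $j\notin S$ and $x_j=0$, then $-w_j=\sigma\nu_j$. Using $D\le\sigma/4$ and $h\ge-5\rho\sigma/4$, we get
\[
f_j\ge\sigma\nu_j\bigl(1-\tfrac14-\tfrac14-\tfrac54\rho\bigr)\ge0.
\]
This proves (i). For (ii), write $\omega(f)=\chi\,\omega(f^0+f^1)+(1-\chi)\,\omega(f^0)$. On $R$, equation \eqref{eq:slack} gives
\[
\omega(f^0+f^1)=|v|^2+\rho^6+D\bigl(1+O(|\xi|)\bigr)>0.
\]
Everywhere near $\hat x$ we have $\omega(f^0)=|v|^2+D+O(\sigma|\xi|)$. Suppose $\chi<1$ and $\xi\ne0$. If $\sigma>4\theta\rho^2$, then $D\ge\sigma/16$. If not, then $|v|>\rho$ and $\sigma|\xi|=O(|v|^3)$. In both cases $\omega(f^0)>0$. So $\omega(f)>0$ for all small $\xi\ne0$.

\paragraph{The transient.}
Along a trajectory with $\rho>0$,
\[
\dot\rho=\chi\lambda\rho=O(\rho^2),\quad\frac{d\bar u}{dt}=\Omega\bar u,\quad\dot v=-v,\quad\dot w=-w+\chi\sigma\gamma\bar u,\quad\dot\sigma=-D+\chi h.
\]
The estimates below hold as long as the trajectory stays in our neighborhood. They will show that it never leaves if it starts close enough to $\hat x$. If $\rho(0)=0$, then $u$ remains zero, while $v$ and $\sigma$, and hence $w$, decay exponentially. So assume $\rho_0=\rho(0)>0$, and let $s=\sigma/\rho^2$. The transient has three stages.

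First, when $s\ge4\theta$ we have $h\le0$ and $D\ge\sigma/16$. Then $\dot\sigma\le-\sigma/16$ and $\dot s\le-s/20$. In particular,
\begin{equation}\label{eq:stock}
\sigma(t)\le\max\{4\theta\rho(t)^2,\ \sigma(0)e^{-t/16}\}.
\end{equation}
Also $|v|/\rho^3$ decays at an exponential rate of at least $1/2$. After time $O(\log(1/\rho_0))$ we therefore have $s\le4\theta$ and $|v|\le\rho^3$ permanently, and hence $\chi=1$.

Second, once $\chi=1$, equation \eqref{eq:lambdasize} gives
\[
\dot s=\frac{h-D}{\rho^2}-2s\lambda=-\frac{D}{\rho^2}+\rho\Bigl[(1-2s)\bigl(\theta-s+s\ell(\bar u)\bigr)+O(s^2+\rho)\Bigr],
\]
with a constant independent of $\theta$. The product in brackets is at least $9\theta/32$ for $s\le\theta/2$, where $D=0$. It is at most $-3\theta/8$ for $2\theta\le s\le4\theta$. Fix $\theta$, and then the neighborhood, so small that $\dot s\ge\theta\rho/4$ in the first range and $\dot s\le-\theta\rho/4$ in the second. Then $s$ enters $[\theta/2,2\theta]$ by the time $\int\rho\,dt$ has grown by $8$, and it stays there. From then on $D=0$.

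Third, the error $z=w-\sigma\Gamma\bar u$ now satisfies $\dot z=-z-h\Gamma\bar u$, with $h=O(\rho^3)$. After a further time of order $\log(1/\rho)$, we have $|z|\le C\rho^3$ permanently.

Since $|\dot\rho|\le C\rho^2$, each stage changes $\rho$ by at most a constant factor. The whole transient therefore lasts $O(1/\rho_0)$.

\paragraph{Convergence.}
After the transient, \eqref{eq:V} shows that $V$ lies between two positive multiples of $\rho^2$. Equations \eqref{eq:G} and \eqref{eq:slack} give $\dot V=O(\rho^6)-G$. Consider a time interval of length $2\pi$, and let $\rho$, $\sigma$ and $h_0=\rho(\theta\rho^2-\sigma)$ now denote values at its start. Throughout the interval,
\begin{align*}
y&=\rho\bar u+O(\rho^2),& w&=\sigma\Gamma\bar u+O(\rho^3),\\
\dot w&=\sigma\Gamma\Omega\bar u+O(\rho^3),&\dot\sigma&=h_0+\sigma\rho\,\ell(\bar u)+O(\rho^4).
\end{align*}
Abbreviate $\varphi(\bar u(t))$ and $\psi(\bar u(t))$ to $\varphi$ and $\psi$, so that $\dot\psi=\varphi$. Substituting in \eqref{eq:G} gives the following values of $G$, up to an error $O(\rho^{3+\kappa})$. The integrals follow from \eqref{eq:means}, with an integration by parts in case 3.

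\begin{center}
\begin{tabular}{|c|c|c|}
\hline
case & leading part of $G$ & its integral\\ \hline
1 & $2\epsilon\sigma\rho\varphi^2$ & $2c_0\epsilon\sigma\rho$\\ \hline
2 & $2(h_0+\epsilon\sigma\rho\varphi)\rho\varphi$ & $2c_0\epsilon\sigma\rho^2$\\ \hline
3 & $\epsilon^2\sigma^2(\varphi^2-\dot\varphi\psi)$ & $2c_0\epsilon^2\sigma^2$\\ \hline
4 & $2(h_0+\epsilon\sigma\rho\varphi)\epsilon\sigma\varphi$ & $2c_0\epsilon^2\sigma^2\rho$\\ \hline
\end{tabular}
\end{center}

Since $\sigma\ge\theta\rho^2/2$, each integral is at least $c\rho^{2+\kappa}$. In a small enough neighborhood this dominates the errors, so
\[
V(t+2\pi)\le V(t)-cV(t)^{1+\kappa/2}.
\]
Thus $V^{-\kappa/2}$ grows by at least a fixed positive amount in each period. The transient lasts $O(1/\rho_0)$, which is $O(\rho_0^{-\kappa})$, so
\[
\rho(t)\le C(\rho_0^{-\kappa}+t)^{-1/\kappa}\qquad\text{for all }t\ge0.
\]
Together with $v(t)=e^{-t}v(0)$, \eqref{eq:stock} and \eqref{eq:cone}, this gives $|\xi(t)|\le Cr(1+r^\kappa t)^{-1/\kappa}$ for $r=|\xi(0)|$. This proves Theorem \ref{thm:speed}(a) and completes the proof of Theorem \ref{thm:which}. \qed

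\end{document}
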